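# Recursive Optimization of Nonconvex Risk Measures: The Diversification Number

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the first-order oracle complexity of globally minimizing a risk measure of a convex random cost. The result covers *every* Lipschitz risk measure that respects second-order stochastic dominance, convex or not. The complexity is governed by the *diversification number* $\mathsf D_\rho(\epsilon)$. This is the least $k$ such that any $k$ costs admit a portfolio, with no weight above $1/2$, that satisfies Jensen's inequality for $\rho$ up to $\epsilon$. Convexity is the case $\mathsf D_\rho\equiv2$. Our results are the following.

- With exact first-order information, the dimension-free complexity is $\mathsf D_\rho(\epsilon)$ times the risk-neutral complexity $G^2/\epsilon^2$, where $G$ is the Lipschitz constant of the cost. The upper and lower bounds differ by a constant, and by a logarithm in the argument of $\mathsf D_\rho$.
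- With one sampled scenario per call, a polynomial rate of convergence is possible *if and only if* $\mathsf D_\rho(\epsilon)$ is polynomial in $1/\epsilon$. For $G\ge1/\epsilon$, the product formula persists up to a logarithmic factor.
- Convexity of the regularizer in a mean-semideviation of order $p$ can be relaxed to convexity of its $p$-th power. The price is a factor $\epsilon^{-1/2}$, up to logarithms, and this is sharp.
- Every exponent $2+r/2$, $r\in\mathbb N$, occurs, and so does superpolynomial complexity. Some measures are as easy as the expectation, although approximating them takes exponentially many convex pieces.

**Keywords.** Risk-Averse Optimization, Risk Measures, Stochastic Dominance, Mean-Semideviations, Oracle Complexity, Global Optimization.

## 1 Introduction

First-order methods for risk-averse optimization rest on one structural fact: a convex, monotone risk measure of a convex cost is a convex objective. Kalogerias and Powell [KP18] identified a large family with this property, the mean-semideviations, and minimized it by a recursive compositional method. Optimal or nearly optimal complexities have since been obtained for several convex measures. These include conditional value-at-risk [LCDS20] and the mean-upper-semideviations of order one [ZL20] and of higher order [JLZ24].

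That work gives sufficient conditions. It does not tell us *which* risk measures can be optimized recursively, or what property of a measure sets its rate. Convexity is more than risk aversion requires. The standard meaning of risk aversion is consistency with second-order stochastic dominance, and many consistent measures are nonconvex [MW20]. We answer the question on this larger class, through the following contributions.

1. We introduce the diversification number, a quantitative weakening of the convexity axiom, and compute its order for several families.
2. We give a recursive method, POOL (*POrtfolio Of Laws*), which finds an $\epsilon$-global minimizer with $O(\mathsf D_\rho(\epsilon/L)\,G^2/\epsilon^2)$ exact calls, where $L=O(\log(1/\epsilon))$. A variant uses one sampled scenario per call.
3. For every individual $\rho$, we prove that any randomized method needs $\Omega(\mathsf D_\rho(L\epsilon)\,G^2/\epsilon^2)$ calls when $G\ge L$.

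All bounds count oracle calls. POOL stores exponentially many records in $1/\epsilon$, and we make no claim about running time.

### 1.1 Diversification Numbers

Convexity asks that every portfolio of two costs satisfy Jensen's inequality. We ask only that, among sufficiently many costs, *one* diversified portfolio do so approximately. Our main structural result, Theorem 1, amplifies this weak property. Any probability distribution over acceptable costs contains a part, of mass about $1/\mathsf D_\rho$, whose average is nearly acceptable.

***Relation to the Literature:*** Mao and Wang [MW20] showed that consistent risk measures are infima of convex ones. This suggests solving one convex problem per piece, which Section 3.2.3 shows can be exponentially wasteful. The diversification number is an approximate relative of the Helly numbers studied by Hoffman [Hof79]. The sets of averages in Theorem 1 are the zonoid regions of Koshevoy and Mosler [KM97].

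### 1.2 Recursive Global Optimization

POOL keeps a weight and an iterate for each candidate law of the optimal cost. It tests a nearly acceptable average of many candidates. The test either improves the incumbent decision or makes progress on all those candidates at once, on average.

***Relation to the Literature:*** Dominance constraints with a given benchmark were introduced by Dentcheva and Ruszczyński [DR03], and first-order methods for dominance problems appear in [Dai+22, Cen+24]. Methods for nonconvex risk objectives, such as [LCP20], seek stationary points.

The closest ideas come from other fields. Basu and Oertel [BO17] use Helly numbers and centerpoints to optimize over nonconvex sets in fixed dimension. Basu, Jiang, Kerger and Molinaro [BJKM23] prove lower bounds of product form for mixed-integer problems. Hanneke, Livni and Moran [HLM21] bound the mistakes of a proper online learner using a Helly number and the Littlestone dimension.

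Our outer loop combines weighted majority [LW94] with perceptron steps, and our inner loop is saddle-point stochastic approximation [NJLS09]. Our lower bound uses the chain functions of Nemirovski [Nem94], with random directions as in [WS16]. To our knowledge, the diversification number, its amplification, and the resulting characterization are new.

### *Organization of the Paper*

Section 2 fixes the model. Section 3 develops the diversification number. Section 4 presents the algorithm and the complexity theorems, and Section 5 concludes. The three longest proofs are in Section 6 (Appendix).

### *Notation & Definitions*

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_{\mathcal X}$ for Euclidean projection, and $q_Z$ for the left-continuous quantile function of $Z$. The variable $U$ is uniform on $(0,1)$. A *portfolio* is a convex combination. It is *diversified* if no weight exceeds $1/2$.

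We write $Z\preceq Z'$ if $\mathbb E(Z-t)_+\le\mathbb E(Z'-t)_+$ for all $t\in\mathbb R$. We use three standard facts about this order [SS07, MS02].

- If $Z\preceq Z'$, then some $Z''$ is stochastically larger than $Z$ and satisfies $Z''\preceq Z'$ and $\mathbb EZ''=\mathbb EZ'$.
- If $Z\preceq Z'$ and the means agree, the two can be coupled so that $\mathbb E[Z'\mid Z]=Z$.
- Every portfolio satisfies $\sum_i\lambda_iZ_i\preceq\sum_i\lambda_iq_{Z_i}(U)$.

## 2 Problem Setting & Preliminaries

Let $\mathcal Z$ be the set of random variables, on an atomless probability space, whose essential range fits in an interval of length one. This set is convex and closed under adding constants.

**Definition 1. (Risk-Averse Measures)** A functional $\rho:\mathcal Z\to\mathbb R$ is a *risk-averse measure* with constant $\Lambda\ge1$ if:

- **A1** $\rho(Z+a)=\rho(Z)+a$ for all $a\in\mathbb R$.
- **A2** $Z\preceq Z'$ implies $\rho(Z)\le\rho(Z')$.
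- **A3** $|\rho(Z)-\rho(Z')|\le\Lambda\,\mathbb E|Z-Z'|$.

Adding a constant to $\rho$ changes neither the problem nor the diversification number, so the proofs assume $\rho(0)=0$. Such a measure is law invariant, monotone, and nonexpansive in the supremum norm. Also, $\rho(Z)=0$ implies $|Z|\le1$.

We study the program

$$\min_{x\in\mathcal X}\ \phi(x)\triangleq\rho\big(F(x,W)\big). \tag{1}$$

**Assumption 1. (Instances)** The set $\mathcal X$ is a known, nonempty, compact convex subset of the unit ball of $\mathbb R^N$, with $N$ arbitrary. Each $F(\cdot,w)$ is convex and $G$-Lipschitz on $\mathbb R^N$, with a measurable subgradient selection $\underline\nabla F$. For every $x\in\mathcal X$, we have $F(x,W)\in\mathcal Z$.

The objective $\phi$ is $G$-Lipschitz, but need not be convex. Let $x^*$ be a minimizer and $\phi^*=\phi(x^*)$.

**Definition 2. (Oracles & Complexity)** Given $x\in\mathcal X$, the *Sampling Oracle* ($\mathcal{SO}$) returns $(F(x,W),\underline\nabla F(x,W))$ for a fresh independent $W$. The *Exact Oracle* ($\mathcal{EO}$) returns the joint law of this pair. We let $\mathsf Q^{\mathcal{SO}}_\rho(\epsilon,G)$ and $\mathsf Q^{\mathcal{EO}}_\rho(\epsilon,G)$ be the least number of calls with which a randomized method finds, on every instance, a point $\hat x\in\mathcal X$ such that $\phi(\hat x)\le\phi^*+\epsilon$ with probability at least $2/3$.

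With finitely many scenarios, an $\mathcal{EO}$ call is a full-batch evaluation. The $\mathcal{EO}$ can simulate the $\mathcal{SO}$, so $\mathsf Q^{\mathcal{EO}}_\rho\le\mathsf Q^{\mathcal{SO}}_\rho$.

Fix a positive integer $M$. A *profile* is a vector $q\in\mathbb R^M$ with $q_1\le\dots\le q_M\le q_1+1$. We identify it with the random variable $q_{\lceil MU\rceil}$, using the same $U$ for all profiles. Portfolios of profiles are then profiles. For $z\in\mathbb R$ and $1\le j\le M$, set

$$\Gamma_j(z,q)\triangleq(z-q_j)_+-\frac1M\sum_{i>j}(q_i-q_j).$$

This function is jointly convex in $(z,q)$, and it is nondecreasing and nonexpansive in $z$.

**Lemma 1. (Profiles)** *Let $\rho$ be a risk-averse measure.*

*(a) There is a set $\mathcal S$ of at most $4^M$ profiles, each of risk zero, such that every $Z\in\mathcal Z$ satisfies $Z-\rho(Z)-2\Lambda/M\preceq s$ for some $s\in\mathcal S$.*

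*(b) If $Z\preceq q$, then $\mathbb E\Gamma_j(Z,q)\le0$ for all $j$.*

*(c) If $Z\in\mathcal Z$, $v>0$ and $\max_j\mathbb E\Gamma_j(Z,q)\le v$, then $\rho(Z)\le\rho(q)+\Lambda v$.*

*Proof.* (a) There are $\binom{2M}{M}\le4^M$ profiles $q$ with entries in $\{0,1/M,\dots,1\}$. Let $\mathcal S$ consist of their translates $q-\rho(q)$. Translate $Z$ into $[0,1]$ and put $q_i=\lceil Mq_Z(i/M)\rceil/M$. Then $q\ge q_Z(U)$, and the two differ by at most $2/M$ in $\mathcal L_1$. Hence $\rho(q)\le\rho(Z)+2\Lambda/M$, and $s=q-\rho(q)$ works.

(b) Let $d(t)=\mathbb E(Z-t)_+-\mathbb E(q-t)_+$. Then $\mathbb E\Gamma_j(Z,q)=d(q_j)\le0$.

(c) The function $d$ is nondecreasing to the left of $q_1$, nonincreasing to the right of $q_M$, and convex between consecutive $q_j$. So $d\le v$ everywhere. Choose $a$ with $\mathbb E(Z-a)_+=v$. Then, for all $t$,

$$\mathbb E(\min\{Z,a\}-t)_+=\big(\mathbb E(Z-t)_+-v\big)_+\le\mathbb E(q-t)_+ .$$

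Thus $\min\{Z,a\}\preceq q$. Since $\mathbb E|Z-\min\{Z,a\}|=v$, conditions **A2** and **A3** give the claim. ∎

## 3 Diversification Numbers

### 3.1 Definition & Basic Properties

**Definition 3. (Diversification Number)** For $\epsilon>0$, $\mathsf D_\rho(\epsilon)$ is the least $k\ge2$ such that any $Z_1,\dots,Z_k\in\mathcal Z$ admit a diversified portfolio $\lambda$ with

$$\rho\Big(\sum_i\lambda_iZ_i\Big)\le\sum_i\lambda_i\rho(Z_i)+\epsilon. \tag{2}$$

If no such $k$ exists, $\mathsf D_\rho(\epsilon)=\infty$.

Zero weights are allowed, so the property passes from $k$ to all larger integers. The function $\mathsf D_\rho$ is nonincreasing. It interpolates between convexity and risk aversion, in the following sense.

**Proposition 1. (The Two Extremes)** *Let $\rho$ be law invariant and monotone, and satisfy **A1** and **A3**. Then $\mathsf D_\rho\equiv2$ if and only if $\rho$ is convex. Moreover, $\mathsf D_\rho$ is everywhere finite if and only if **A2** holds.*

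*Proof.* The only diversified portfolio of two costs is their midpoint. Midpoint convexity and continuity give convexity, which proves the first claim.

Assume **A2** and take $M\ge2\Lambda/\epsilon$. Among $4^M+1$ costs, two share the same $s$ in Lemma 1(a). The set $\{Y:Y\preceq s\}$ is convex and $\rho(s)=0$, so their midpoint satisfies (2).

Conversely, let $\mathsf D_\rho$ be finite. By monotonicity, it suffices to prove $\rho(Z)\le\rho(Z')$ when $\mathbb E[Z'\mid Z]=Z$. Take $\mathsf D_\rho(\epsilon)^j$ copies of $Z'$ that are conditionally independent given $Z$. Apply (2) to disjoint groups, $j$ times in succession. The resulting portfolio has weights at most $2^{-j}$ and risk at most $\rho(Z')+j\epsilon$. Its $\mathcal L_2$-distance from $Z$ is at most $2^{-j/2}$. Let $\epsilon\to0$ and then $j\to\infty$. ∎

The next two results determine the order of $\mathsf D_\rho$ in many cases.

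**Proposition 2. (Few Convex Statistics)** *Let $\rho(Z)=\mathbb EZ+\Psi(S(Z))$. Suppose that $S$ maps $\mathcal Z$ into a bounded box of $\mathbb R^r$ and has convex coordinates. Suppose also that $\Psi$ is Lipschitz and coordinatewise nondecreasing on that box. Then $\mathsf D_\rho(\epsilon)=O(\epsilon^{-r/2})$.*

*Proof.* Given $Z_1,\dots,Z_k$, the points $y_i=(S(Z_i),\Psi(S(Z_i)))$ lie in a fixed ball of $\mathbb R^{r+1}$. A compact convex subset of this ball is within Hausdorff distance $\eta$ of a polytope with $O(\eta^{-r/2})$ vertices [BI75]. By Carathéodory's theorem, some $O(\eta^{-r/2})$ of the $y_i$ therefore have a convex hull within $\eta$ of every $y_i$.

If $k$ exceeds this number, some $y_{i_0}$ is within $\eta$ of a portfolio of the other points. Put mass $1/2$ on $i_0$ and mass $1/2$ on that portfolio. The resulting $\lambda$ is diversified, and $\|\sum_i\lambda_iy_i-y_{i_0}\|\le\eta$. Therefore

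$$\rho\Big(\sum_i\lambda_iZ_i\Big)-\sum_i\lambda_i\rho(Z_i)\le\Psi\Big(\sum_i\lambda_iS(Z_i)\Big)-\sum_i\lambda_i\Psi(S(Z_i))\le(1+\mathrm{Lip}\,\Psi)\,\eta .$$

Take $\eta=\epsilon/(1+\mathrm{Lip}\,\Psi)$. ∎

**Proposition 3. (Concave Directions)** *Let $t\mapsto Z_t$ be an affine map from a cube of $\mathbb R^r$ into $\mathcal Z$, and let $t\mapsto\rho(Z_t)$ be strongly concave. Then $\mathsf D_\rho(\epsilon)=\Omega(\epsilon^{-r/2})$.*

*Proof.* Take a grid $\{t_i\}$ of spacing $h$ in the cube. Under any diversified $\lambda$, the variance of $t$ is

$$\tfrac12\sum_{i,j}\lambda_i\lambda_j\|t_i-t_j\|^2\ \ge\ \tfrac{h^2}2\Big(1-\sum_i\lambda_i^2\Big)\ \ge\ \tfrac{h^2}4 .$$

So (2) fails for every diversified $\lambda$ when $h$ is a large multiple of $\sqrt\epsilon$. ∎

### 3.2 Examples

#### 3.2.1 Mean-Semideviations with Nonconvex Regularizers

Following [KP18], let

$$\rho(Z)=\mathbb EZ+c\,\|\mathcal R(Z-\mathbb EZ)\|_{\mathcal L_p},\qquad 0<c\le1,\quad p>1,$$

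where $\mathcal R$ is nonnegative, nondecreasing and nonexpansive. Assume $\mathcal R(-1)>0$, which is the analogue of their condition **C4**. In place of convexity of $\mathcal R$, assume only that $\mathcal R^p$ is convex.

The monotonicity proof in [KP18, Theorem 1] does not use convexity of $\mathcal R$. Convexity of $\mathcal R^p$ gives **A2** for costs with equal means, and hence in general. Conditions **A1** and **A3** are immediate. Proposition 2, applied to $S(Z)=\mathbb E\mathcal R^p(Z-\mathbb EZ)$, yields $\mathsf D_\rho(\epsilon)=O(\epsilon^{-1/2})$.

If $\mathcal R$ is twice continuously differentiable, so is $\rho$ along segments. Then $\rho$ is either convex or strongly concave on some segment. Consequently,

$$\text{either}\quad\mathsf D_\rho\equiv2\quad\text{or}\quad\mathsf D_\rho(\epsilon)=\Theta(\epsilon^{-1/2}).$$

The second order is attained by $p=2$ and $\mathcal R(x)=\sqrt{1+x_+}$. Indeed, for a fair sign $\xi$ and $t\in[0,1/2]$, we have $\rho(t\xi)=c\sqrt{1+t/2}$, and Proposition 3 applies.

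#### 3.2.2 Logarithmic Tail Deviations

Let $\Delta_u(Z)=\int_u^1(q_Z(v)-\mathbb EZ)\,dv$. This is a convex functional with values in $[0,1]$, nonexpansive in $\mathcal L_1$. For a probability measure $\nu$ on $(0,1)$, define

$$\rho_\nu(Z)=\mathbb EZ+\int\log\big(1+\Delta_u(Z)\big)\,\nu(du).$$

For $0\le b\le1$, the functional $\mathbb EZ+b\Delta_u(Z)$ is a mixture of the mean and a conditional value-at-risk, so it satisfies **A2**. Writing the logarithm as an infimum of its tangents shows that $\rho_\nu$ is a risk-averse measure with $\Lambda=2$.

Take distinct $u_1,\dots,u_r$ in the support of $\nu$, and let $Z_t=\sum_it_i\mathbf 1\{U>u_i\}$ for $t\in[0,1/r]^r$. Then

$$\Delta_u(Z_t)=\sum_it_i\big(\min\{u,u_i\}-uu_i\big).$$

The Brownian bridge covariance is positive definite, so $\int\Delta_u(Z_t)^2\nu(du)$ is a positive definite quadratic form in $t$. Hence $\rho_\nu(Z_t)$ is strongly concave.

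It follows that $\mathsf D_{\rho_\nu}(\epsilon)=\Theta(\epsilon^{-r/2})$ when the support of $\nu$ has $r$ points. When the support is infinite, $\mathsf D_{\rho_\nu}(\epsilon)$ grows faster than every power of $1/\epsilon$.

#### 3.2.3 Stress Tests with One Forgiven Outlier

Take at least three convex risk-averse measures $\rho_1,\dots,\rho_n$, with arbitrary additive constants. Sort their values as $\rho_{[1]}\ge\rho_{[2]}\ge\cdots$, and set

$$\rho=\max\big\{\rho_{[2]},\ \tfrac13(\rho_{[1]}+\rho_{[2]}+\rho_{[3]})\big\}.$$

We claim that $\mathsf D_\rho\le3$, whatever $n$ is. Take three costs of risk zero, and suppose that all their diversified portfolios have positive risk. The second term in the maximum is convex, so it is nonpositive on these portfolios. Exactly two of the $\rho_i$ are therefore positive at each of them. By continuity and connectedness, it is always the same pair $\{i,j\}$. Each of the three costs has $\rho_i\le0$ or $\rho_j\le0$. Two of them share the inequality, and their midpoint gives a contradiction.

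Such a measure can require exponentially many convex pieces. For $\tau\in\{0,1\}^d$, let $q^\tau$ be the profile with the $2d$ entries $(i-\frac12\mp\frac{\tau_i}2)/d$, $1\le i\le d$. It has mean $1/2$, and

$$2\,\mathbb E[q^\tau q^{\tau'}]=C_d+\frac{\langle\tau,\tau'\rangle}{2d^3}$$

for a constant $C_d$. Let $w=d/100$ be an integer. Greedy selection gives $e^{\Omega(d)}$ vectors $\tau$ with $w$ ones and pairwise overlaps at most $w/10$. Use the tests

$$\rho_\tau(Z)=2\,\mathbb E[q^\tau q_Z(U)]-C_d-\frac{0.4\,w}{2d^3}.$$

Then $\rho(q^\tau)\le0$, while every midpoint of two distinct $q^\tau$ has risk at least $1/(2000d^2)$. For $\epsilon=1/(5000d^2)$, a minimum of convex functionals that is within $\epsilon$ of $\rho$ needs a separate piece for each $\tau$. That is $\exp(\Omega(\epsilon^{-1/2}))$ pieces, although $\Lambda=2$ and $\mathsf D_\rho\le3$.

### 3.3 Amplification

Definition 3 promises a portfolio that may use only two costs. The algorithm needs one that uses a fixed fraction of an arbitrary distribution. The next theorem supplies it, with only a logarithmic loss in accuracy.

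**Theorem 1. (Amplification)** *Let $\delta=1/M$, and let $\mathcal S$ be as in Lemma 1. Let $\ell$ be the least integer with $2^\ell>10M^3\log(3M)$, and put $k=\mathsf D_\rho(\delta/\ell)$. For every probability vector $\pi$ on $\mathcal S$, there is a probability vector $\lambda$ on $\mathcal S$ such that*

$$\lambda_s\le2k\,\pi_s\ \text{ for all }s,\qquad\rho\Big(\sum_s\lambda_s\,s\Big)\le4\delta. \tag{3}$$

*Proof.* See Section 6.1 (Appendix). ∎

## 4 The POOL Algorithm

### 4.1 Description

Fix $\epsilon\le1/10$ and $G\ge1$. Put $M=\lceil12\Lambda/\epsilon\rceil$, and take $\delta$, $\mathcal S$ and $k$ from Theorem 1. The inner loop has length

$$m=1\ \text{ for the }\mathcal{EO},\qquad m=\big\lceil2M^2\log(600kG^2M^3)\big\rceil\ \text{ for the }\mathcal{SO}.$$

The remaining parameters are

$$\alpha=\frac{\delta}{G^2},\qquad\beta=\frac{GM}{\sqrt{2m}},\qquad K=1+3M+2\beta,\qquad n_R=\big\lceil56k(M^2+\beta^2)+(2G+2)M+2\big\rceil .$$

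Note that $n_R\le100kG^2M^2$.

**Algorithm 1 (POOL).** Pick $x^0\in\mathcal X$. Give each $s\in\mathcal S$ the iterate $x_s=x^0$ and the weight $w_s=1$. Set $\hat x=x^0$. Use one call to sample $F(x^0,W)$, and set the level $r=F(x^0,W)+1$. Perform $n_R$ rounds of the following steps, and then return $\hat x$.

1. **Pool.** Apply Theorem 1 with $\pi$ proportional to $w$. Put $q=\sum_s\lambda_ss$ and $x=\sum_s\lambda_sx_s$.

2. **Test.** Start from $x^1=x$. For $t=1,\dots,m$, let $\theta^t$ be the probability vector with $\theta^t_j\propto\exp(\delta\sum_{i<t}\Gamma^i_j)$. Call the oracle at $x^t$, and compute
$$\Gamma_j^t=\Gamma_j(F(x^t,W^t)-r,\,q),\qquad\chi^t_j=\mathbf 1\{F(x^t,W^t)-r>q_j\},$$
$$g^t=\langle\theta^t,\chi^t\rangle\,\underline\nabla F(x^t,W^t),\qquad x^{t+1}=\Pi_{\mathcal X}(x^t-\alpha g^t).$$
Also form the linear functional
$$h^t(z)=-\sum_j\theta^t_j\Big[\chi^t_jz_j+\frac1M\sum_{i>j}(z_i-z_j)\Big],\qquad z\in\mathbb R^M.$$
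Let $\bar x$, $v$ and $h$ be the averages of $x^t$, $\langle\theta^t,\Gamma^t\rangle$ and $h^t$ over $t\le m$.

3. **Accept.** If $v\le3\delta$, set $\hat x=\bar x$ and decrease $r$ by $\delta$.

4. **Cut.** Otherwise, put
$$a=\frac{x^{m+1}-x}{\alpha m},\qquad\kappa=\delta+\frac{\alpha m}2\|a\|^2,\qquad\sigma_s=1+\frac{h(s-q)-\langle a,x_s-x\rangle}{\kappa}.$$
For each $s$ with $\sigma_s>1/2$, update
$$x_s\leftarrow\Pi_{\mathcal X}\Big(x_s+\frac{a}{\kappa\beta^2}\Big),\qquad w_s\leftarrow w_s\Big(1-\frac{2\sigma_s-1}{4K}\Big).$$

With the $\mathcal{EO}$, let $\theta^1$ be the unit vector at a maximizer of $\mathbb E\Gamma^1_j$, and replace $\Gamma^1$, $g^1$ and $h^1$ by their expectations.

### 4.2 Convergence Analysis

Put $r^*=\phi^*+2\Lambda\delta$. By Lemma 1(a), there is $s^*\in\mathcal S$ such that

$$F(x^*,W)-r\preceq s^*\qquad\text{for all }r\ge r^*. \tag{4}$$

**Lemma 2. (Inner Loop)** *With probability at least $2/3$, both statements below hold in every round. With the $\mathcal{EO}$, they always hold.*

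*(a) In an accepting round at level $r$, $\phi(\bar x)\le r+4\delta+5\Lambda\delta$.*

*(b) In a cutting round at a level $r\ge r^*$, $\kappa\,\sigma_{s^*}\le\langle a,x^*-x_{s^*}\rangle$.*

*Proof.* See Section 6.2 (Appendix). ∎

**Lemma 3. (Outer Loop)** *On the event of Lemma 2, at most $56k(M^2+\beta^2)$ cutting rounds occur at levels $r\ge r^*$.*

*Proof.* The arithmetic-geometric mean inequality gives $\kappa\ge\|a\|\sqrt{2\delta\alpha m}=\|a\|/\beta$. The profiles $s$ and $q$ lie in $[-1,1]^M$, so $|h(s-q)|\le3$. Hence $|\sigma_s|\le K$, and $\xi_s\triangleq(2\sigma_s-1)_+$ lies in $[0,2K]$.

We first bound the total weight from above. Since $q$ and $x$ are $\lambda$-averages, $\sum_s\lambda_s\sigma_s=1$. Therefore $\sum_s\lambda_s\xi_s\ge1$, and (3) gives $\sum_s\pi_s\xi_s\ge1/(2k)$. Each cutting round thus multiplies the total weight by at most $1-1/(8kK)$.

We next bound the weight of $s^*$ from below. Whenever $x_{s^*}$ is updated at a level $r\ge r^*$, Lemma 2(b) shows that $\|x_{s^*}-x^*\|^2$ decreases by at least

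$$\frac{2\langle a,x^*-x_{s^*}\rangle}{\kappa\beta^2}-\frac{\|a\|^2}{\kappa^2\beta^4}\ \ge\ \frac{\xi_{s^*}}{\beta^2}.$$

The sum of $\xi_{s^*}$ over these rounds is therefore at most $4\beta^2$. Since $1-y\ge e^{-2y}$ on $[0,1/2]$, the weight $w_{s^*}$ stays at least $\exp(-2\beta^2/K)$.

The level never increases, so these rounds precede all other cutting rounds. After $n$ of them,

$$e^{-2\beta^2/K}\le4^Me^{-n/(8kK)}.$$

Hence $n\le8k(KM\log4+2\beta^2)$. The bound $KM\le5M^2+\beta^2$ completes the proof. ∎

**Theorem 2. (Upper Bound | Every Risk-Averse Measure)** *There is a constant $C$, depending only on $\Lambda$, with the following property. Let $\epsilon\le1/10$, $G\ge1$ and $L=C\log(1/\epsilon)$, and write $\mathsf D=\mathsf D_\rho(\epsilon/L)$. Then*

$$\mathsf Q^{\mathcal{EO}}_\rho(\epsilon,G)\le C\,\mathsf D\,\frac{G^2}{\epsilon^2},\qquad\mathsf Q^{\mathcal{SO}}_\rho(\epsilon,G)\le C\,\mathsf D\,\frac{G^2+\epsilon^{-2}}{\epsilon^2}\,\log\frac{\mathsf D\,G}{\epsilon}.$$

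*Proof.* Work on the event of Lemma 2. Initially, $\phi(x^0)\le r\le\phi^*+2G+2$ almost surely. So at most $(2G+2)M+1$ accepting rounds occur at levels $r\ge r^*$. By Lemma 3 and the choice of $n_R$, the final level is below $r^*$.

By Lemma 2(a), the inequality $\phi(\hat x)\le r+5\delta+5\Lambda\delta$ holds after every round. At termination, this gives

$$\phi(\hat x)\le\phi^*+12\Lambda\delta\le\phi^*+\epsilon .$$

The method makes $1+mn_R$ calls. Since $m\beta^2=G^2M^2/2$, this number is $O(kM^2m+kG^2M^2+GMm)$. Finally, $\delta/\ell\ge\epsilon/L$ for large $C$, so $k\le\mathsf D$. Substitute the two values of $m$, and use $GM\le G^2+M^2$. ∎

### 4.3 Optimality

The diversification number is also necessary. The next theorem holds for each measure separately.

**Theorem 3. (Lower Bound | Every Risk-Averse Measure)** *There is a constant $C$, depending only on $\Lambda$, such that for $\epsilon\le1/10$ and $G\ge L=C\log(1/\epsilon)$,*

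$$\mathsf Q^{\mathcal{SO}}_\rho(\epsilon,G)\ \ge\ \mathsf Q^{\mathcal{EO}}_\rho(\epsilon,G)\ \ge\ \frac1C\,\mathsf D_\rho(L\epsilon)\,\frac{G^2}{\epsilon^2}.$$

*Proof.* See Section 6.3 (Appendix). ∎

**Corollary 1. (Which Risk Measures Admit Polynomial Rates?)** *For a risk-averse measure $\rho$ and either oracle, the complexity is bounded by a polynomial in $G$ and $1/\epsilon$ if and only if $\mathsf D_\rho(\epsilon)$ is bounded by a polynomial in $1/\epsilon$.*

*Proof.* Sufficiency is Theorem 2. For necessity, take $G=L$ in Theorem 3. ∎

For the examples of Section 3.2, the two theorems give the following table. Its entries hold up to logarithmic factors, for $G\ge L$ with the $\mathcal{EO}$ and for $G\ge\max\{L,1/\epsilon\}$ with the $\mathcal{SO}$.

| Risk measure | $\mathsf D_\rho(\epsilon)$ | Oracle calls |
|---|---|---|
| Any convex risk-averse measure | $2$ | $G^2\epsilon^{-2}$ |
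| Stress tests with one forgiven outlier | at most $3$ | $G^2\epsilon^{-2}$ |
| Nonconvex mean-semideviation of Section 3.2.1, smooth $\mathcal R$ | $\Theta(\epsilon^{-1/2})$ | $G^2\epsilon^{-5/2}$ |
| $\rho_\nu$ with $r$ support points | $\Theta(\epsilon^{-r/2})$ | $G^2\epsilon^{-2-r/2}$ |
| $\rho_\nu$ with infinite support | superpolynomial | superpolynomial |

## 5 Conclusion

With exact first-order information, the complexity of a risk-averse program is the risk-neutral complexity multiplied by the diversification number, up to a logarithmic change of accuracy. Under either oracle, this number decides whether a polynomial rate exists. Convexity is the case in which the multiplier is smallest.

Three points remain unresolved. First, when $G<1/\epsilon$, our $\mathcal{SO}$ bounds leave a gap of up to $\epsilon^{-2}$. In that regime, the specialized methods of [LCDS20, ZL20] have better guarantees on their own convex measures. Second, we do not know whether the logarithm inside $\mathsf D_\rho$ can be removed. Third, we do not know which measures with a polynomial diversification number also admit polynomial running time.

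## 6 Appendix: Proofs

### 6.1 Proof of Theorem 1

Put $\eta=\delta/\ell$, so that $k=\mathsf D_\rho(\eta)$.

**Step 1: Repeated halving of the weights.** Define

$$n_j=1+(k-1)\sum_{0\le i<j}(2^i+M+1).$$

We claim that every list of at least $n_j$ members of $\mathcal S$, with repetitions allowed, has a portfolio with weights at most $2^{-j}$ and risk at most $j\eta$. This is trivial for $j=0$.

Assume the claim for $j$. The portfolio can then be taken to use at most $2^j+M+1$ entries. To see this, consider all weight vectors with entries in $[0,2^{-j}]$ that sum to one and produce the same profile. They form a polytope cut out of a box by $M+1$ equations. At a vertex, at most $M+1$ weights lie strictly between the bounds, and at most $2^j$ equal $2^{-j}$.

Now take a list of at least $n_{j+1}$ entries. Extract such a sparse portfolio, delete the entries it uses, and repeat. After $k-1$ deletions, at least $n_j$ entries remain. We thus obtain $k$ portfolios with disjoint supports, each of risk at most $j\eta$.

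By Definition 3, some diversified portfolio of these $k$ portfolios has risk at most $(j+1)\eta$. The supports are disjoint, so its weights on the original list are at most $2^{-j-1}$. This proves the claim.

Since $\ell\ge4$, we have $2^\ell/\ell\ge2^{\ell/2}\ge M+1$. Therefore $n_\ell\le n\triangleq2k\,2^\ell$.

**Step 2: Passing from a list to $\pi$.** Let $\mathcal C$ be the compact convex set of profiles $\sum_s\lambda_ss$, where $\lambda$ ranges over probability vectors with $\lambda\le2k\pi$. Let $H(u)=\max_{z\in\mathcal C}\langle u,z\rangle$ be its support function.

Draw $s_1,\dots,s_n$ independently from $\pi$. Fix $u$ with $\|u\|_1\le1$, and put $X_i=\langle u,s_i\rangle\in[-1,1]$. Choose $t\in[-1,1]$ with

$$\mathbb P(X_1>t)\le\frac1{2k}\le\mathbb P(X_1\ge t).$$

Placing the largest allowed weights on the largest values shows that $H(u)=t+2k\,\mathbb E(X_1-t)_+$.

The variables $(X_i-t)_+$ lie in $[0,2]$, and their variances sum to at most $4\cdot2^\ell$. By Bernstein's inequality, with probability at least $1-\exp(-2^\ell\delta^2/10)$,

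$$t+2^{-\ell}\sum_{i=1}^n(X_i-t)_+\le H(u)+\delta. \tag{5}$$

The unit $\ell_1$-ball has a $\delta$-net, in the $\ell_1$-norm, with at most $(3M)^M$ points. By the choice of $\ell$, some realization of the list satisfies (5) at every point of this net. Fix such a list.

Step 1 gives a portfolio $\bar q=\sum_i\mu_is_i$ with $\mu_i\le2^{-\ell}$ and $\rho(\bar q)\le\ell\eta=\delta$. For $u$ in the net, $\langle u,\bar q\rangle=t+\sum_i\mu_i(X_i-t)$ is at most the left side of (5). Both $\langle\cdot,\bar q\rangle$ and $H$ are nonexpansive in the $\ell_1$-norm. Hence

$$\langle u,\bar q\rangle\le H(u)+3\delta\qquad\text{whenever }\|u\|_1\le1 .$$

By separation, some $z\in\mathcal C$ has $\|z-\bar q\|_\infty\le3\delta$. Then $\rho(z)\le4\delta$, which is (3). ∎

### 6.2 Proof of Lemma 2

Consider one round with the $\mathcal{SO}$, and condition on the earlier rounds. The function $t\mapsto(z-t)_+-\mathbb E(q-t)_+$ is nonexpansive. So the coordinates of $\Gamma^t$ lie in an interval of length one. The standard bound for exponential weights [CL06, Theorem 2.2] gives

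$$\max_j\frac1m\sum_t\Gamma^t_j\le v+\frac{\log M}{\delta m}+\frac\delta8\le v+\delta. \tag{6}$$

Given the past, each $\Gamma^t_j$ also ranges over an interval of length one. So does

$$Y^t\triangleq\sum_j\theta^t_j\,\Gamma_j(F(x^*,W^t)-r,\,s^*).$$

If $r\ge r^*$, the conditional mean of $Y^t$ is nonpositive, by (4) and Lemma 1(b).

Write $\mathbb E_t$ for expectation given the past. By the Azuma–Hoeffding inequality, outside an event of probability $(M+1)e^{-2m\delta^2}$,

$$\frac1m\sum_t(\mathbb E_t\Gamma^t_j-\Gamma^t_j)\le\delta\ \text{ for all }j,\qquad\frac1m\sum_tY^t\le\delta\ \text{ if }r\ge r^*. \tag{7}$$

Over $n_R\le100kG^2M^2$ rounds, the exceptional probabilities sum to at most $1/3$. Assume (7) from now on.

**(a)** Convexity in the decision, together with (6) and (7), gives

$$\max_j\mathbb E_W\Gamma_j(F(\bar x,W)-r,\,q)\le v+2\delta\le5\delta .$$

Lemma 1(c) and (3) then yield $\phi(\bar x)\le r+4\delta+5\Lambda\delta$.

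**(b)** Using $y_+\ge\chi^t_jy$ and the subgradient inequality for $F$, we get

$$Y^t\ge\langle\theta^t,\Gamma^t\rangle+\langle g^t,x^*-x^t\rangle+h^t(s^*-q). \tag{8}$$

Since $\|g^t\|\le G$ and projections are nonexpansive,

$$\frac1m\sum_t\langle g^t,x^t-x^*\rangle\le\frac{\|x-x^*\|^2-\|x^{m+1}-x^*\|^2}{2\alpha m}+\frac{\alpha G^2}2=\langle a,x^*-x\rangle-\frac{\alpha m}2\|a\|^2+\frac\delta2 .$$

Average (8) over $t$, and use (7) and $v>3\delta$. The result is

$$\kappa+h(s^*-q)\le\langle a,x^*-x\rangle .$$

Subtracting $\langle a,x_{s^*}-x\rangle$ from both sides gives (b).

With the $\mathcal{EO}$, we have $\bar x=x$ and $v=\max_j\mathbb E\Gamma_j(F(x,W)-r,q)$, so (a) is immediate. For (b), take expectations in (8), use $\mathbb EY^1\le0$, and argue as above. ∎

### 6.3 Proof of Theorem 3

Set

$$\gamma=5\epsilon,\qquad J=\lceil\log_2(1/\gamma)\rceil,\qquad\eta=2(2J+1)\gamma,\qquad k=\mathsf D_\rho(\eta)-1 .$$

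Let $b\ge0$ be the least integer with $M=2^b\ge4\Lambda/\eta$. For large $C$, we have $\eta\le L\epsilon$ and $G\ge2(b+3)$.

We construct at least $k/2$ separate regions, any of which might contain the optimum. Each region is guarded by its own hard convex problem.

**Step 1: The regions.** Suppose first that $k\ge2$. By Definition 3 and **A1**, there are $k$ costs of risk zero whose diversified portfolios all have risk above $\eta$. Replacing each $Z_i$ by $q_{Z_i}(U)$ preserves this, by **A2**.

Average each quantile function over the $M$ equal subintervals of $(0,1)$. This changes it by at most $1/M$ in $\mathcal L_1$. Then subtract its risk. We obtain profiles $q^1,\dots,q^k$ of risk zero such that

$$\psi(\lambda)\triangleq\rho\Big(\sum_i\lambda_iq^i\Big)\ge\eta-\frac{2\Lambda}M\ge(2J+1)\gamma\qquad\text{for all diversified }\lambda .$$

Since $|q^i|\le1$, the function $\psi$ is nonexpansive in the $\ell_1$-norm on the simplex. For $0\le t\le1/2$, define

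$$\mu_i(t)=\min\big\{\psi(\lambda):\ \lambda_i\le\tfrac12+t,\ \ \lambda_j\le\tfrac12\text{ for }j\ne i\big\}.$$

This function is nonincreasing, with $\mu_i(0)\ge(2J+1)\gamma$ and $\mu_i(1/2)\le0$. It is $2$-Lipschitz, because excess mass in coordinate $i$ can be moved to any other coordinate.

For $s=0,\dots,2J$, let $t_{i,s}$ be the least $t$ with $\mu_i(t)=s\gamma$. Then

$$\tfrac12\ge t_{i,0}\ge t_{i,1}\ge\dots\ge t_{i,2J}\ge\tfrac\gamma2 .$$

For each $i$, at most $J$ of the $2J$ ratios $t_{i,s-1}/t_{i,s}$ exceed $2$. Hence there are a value $s\ge1$ and an index set $I$, with $|I|\ge k/2$, such that $t_{i,s-1}\le2t_{i,s}$ for all $i\in I$.

Let $\mathcal P$ be the set of probability vectors with $\lambda_i\le\frac12+t_{i,s-1}$ for $i\in I$ and $\lambda_i\le\frac12$ otherwise. Put

$$\psi^*=(s-1)\gamma,\qquad\varphi_i(\lambda)=\frac{\lambda_i-1/2}{t_{i,s}}\quad(i\in I).$$

A probability vector has at most one coordinate above $1/2$. The following properties therefore hold.

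- **(i)** $\psi\ge\psi^*$ on $\mathcal P$.
- **(ii)** For each $i\in I$, some $\lambda^i\in\mathcal P$ has $\psi(\lambda^i)=\psi^*$, $\varphi_i(\lambda^i)\le2$, and $\varphi_j(\lambda^i)\le0$ for $j\ne i$.
- **(iii)** If $\lambda\in\mathcal P$ and $\psi(\lambda)<\psi^*+\gamma$, then $\varphi_j(\lambda)>1$ for some $j\in I$.
- **(iv)** Each $\gamma\varphi_i$ is affine and $2$-Lipschitz.

If $k=1$, these properties hold with $I=\{1\}$, $\mathcal P=\{1\}$, $q^1=0$, $\psi^*=0$ and $\varphi_1\equiv2$.

**Step 2: The guards.** Let $T=\lfloor G^2/(64\gamma^2)\rfloor\ge1$ and $\zeta=\gamma/(2T+2)$. Take orthonormal vectors $u_{i,t}\in\mathbb R^d$ for $i\in I$ and $1\le t\le T$, and set $u_{i,T+1}=0$. Define the affine *pieces*

$$f_{i,t}(\lambda,y)=\gamma\varphi_i(\lambda)-\zeta t+\frac G4\langle u_{i,t},y\rangle,\qquad1\le t\le T+1 .$$

Let $f^0$ be the maximum of all these pieces and the zero piece. For $i\in I$, let $f^i$ be the same maximum with $f_{i,T+1}$ deleted.

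Consider minimizing $\psi(\lambda)+f^i(\lambda,y)$ over $\lambda\in\mathcal P$ and $\|y\|\le1$. At $\lambda=\lambda^i$ and $y=-T^{-1/2}\sum_{t\le T}u_{i,t}$, every remaining piece is nonpositive, because $G/(4\sqrt T)\ge2\gamma$. By (i) and (ii), the optimal value is $\psi^*$.

An $\epsilon$-optimal point has $\psi<\psi^*+\gamma$ and $f^i\le\gamma/5$. By (iii), some $\varphi_j$ exceeds $1$ there. If $j\ne i$, then $f_{j,T+1}>\gamma/2$, which is impossible. So $j=i$, and the inequality $f_{i,T}\le\gamma/5$ forces

$$|\langle u_{i,T},y\rangle|>\gamma/G. \tag{9}$$

**Step 3: These are instances of (1).** Expand a profile $q\in[-1,1]^M$ in the Haar system:

$$q_j=\bar q+\sum_{B\ni j}\pm d_B .$$

Here $\bar q$ is the mean of $q$, and the sum runs over the $b$ dyadic blocks of length at least two that contain $j$. The coefficient $d_B\ge0$ is half the difference between the means on the right and left halves of $B$.

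By monotonicity of $q$, the coefficients at each scale sum to at most one. So the full coefficient vector has squared norm at most $b+1$. After rescaling, $q_j=\langle\Phi_j,e(q)\rangle$, where $e$ is linear, $\|e(q)\|\le1$ and $\|\Phi_j\|=b+1$.

Write decisions as $x=(\lambda,e,y)/\sqrt3$. Let $\mathcal X$ be defined by $\lambda\in\mathcal P$, $e=e(\sum_j\lambda_jq^j)$ and $\|y\|\le1$. Let $W$ be uniform on $\{1,\dots,M\}$, and for $i\in I\cup\{0\}$ set

$$F^i(x,W)=\langle\Phi_W,e\rangle+f^i(\lambda,y).$$

The set $\mathcal X$ is compact, convex and contained in the unit ball. It depends neither on $i$ nor on the vectors $u_{j,t}$. The cost is convex and belongs to $\mathcal Z$ on $\mathcal X$. Its squared Lipschitz constant is at most

$$3\big[(b+1)^2+4+G^2/16\big]\le G^2 .$$

By **A1**, the objective is $\psi+f^i$. As subgradient of $f^i$, select the gradient of the first maximal piece in a fixed order.

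**Step 4: No method can pass the guards quickly.** Consider a method making $n$ calls, and fix its internal randomness. Strengthen the $\mathcal{EO}$ so that it returns the label and the vector of the first maximal piece. The original answer can be computed from these.

Draw the orthonormal vectors uniformly at random. Fix a sequence of at most $n$ labels. The point that the method would query or return after receiving these labels depends only on their vectors. (On impossible transcripts, assign any point of $\mathcal X$.) Conditionally on those vectors, each other nonzero $u_{j,t}$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. Its inner product with the $y$-component of that point therefore has second moment at most $1/(d-n)$.

The number of label sequences is finite and does not depend on $d$. For large $d$, Chebyshev's inequality and a union bound give an event of probability at least $5/6$ on which every query, and the output, satisfies

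$$|\langle u_{j,t},y\rangle|\le\zeta/G\qquad\text{for each piece }(j,t)\text{ not returned earlier}. \tag{10}$$

On this event, run the method on $F^0$. If $t'<t$ and neither $(j,t')$ nor $(j,t)$ has been returned, (10) gives $f_{j,t'}-f_{j,t}\ge\zeta/2$ at the current query. So the pieces with a given first index are discovered in order, and each call reveals at most one piece. In particular, the piece $(i,T)$ is returned for at most $n/T$ indices $i$.

For any other $i$, the piece $(i,T+1)$ is never returned, so deleting it changes no answer. The run on $F^i$ then coincides with the run on $F^0$. By (10), its output violates (9), and so it is not $\epsilon$-optimal.

Now average over uniform $i\in I$, the random vectors, and the internal randomness. The success probability is at most $1/6+n/(T|I|)$. A method that succeeds with probability $2/3$ on every instance must therefore have

$$n\ \ge\ \frac{T|I|}2\ \ge\ \frac{T\,\mathsf D_\rho(\eta)}8 .$$

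Since $T\ge G^2/(3200\epsilon^2)$ and $\eta\le L\epsilon$, the theorem follows. ∎
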